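# A Decidability Dichotomy for Parameterized-Chain Networks of Data-Free Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rail networks and production lines can be modeled as parameterized-chain networks (PCN): finitely many distinguished subprocesses joined by segments of arbitrary length. We study total deadlock and nonblocking when the segments carry indistinguishable items. Each segment repeats a fixed series of *cells*, which are deterministic, strongly connected, item-conserving automata with one input event and one output event. If every cell is *confluent*, meaning that its two events commute, both problems are decidable for every topology and all distinguished subprocesses. Here marked states are specified through the distinguished subprocesses and item counts. Confluence is the exact boundary among *buffers*, the cells that never withhold an item and lose nothing by releasing one early. Any non-confluent buffer, combined with a suitable confluent buffer and suitable initial states, makes both problems undecidable on a ring with one distinguished subprocess. Every link of this ring has a single event, so neighbors can only delay one another. An explicit nine-state buffer of capacity two gives undecidability on its own.

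## I. Introduction

A parameterized network is an infinite family of finite-state systems obtained by replicating subprocesses. In a *parameterized-chain network* (PCN) [1], the replicated subprocesses form linear segments, such as routes or conveyors, which connect finitely many distinguished subprocesses, such as junctions or machines. One would like to know whether the network is deadlock-free or nonblocking whatever the lengths of its segments.

Such questions are undecidable in general, even on rings [3]. The standard proofs let a process tell its neighbor something. A ring with one valueless token has decidable verification problems, but a token carrying one bit destroys decidability [4]. So does a valueless token whose direction can be chosen and observed [5], and so does a queue of labeled messages [6]. Distributed algorithms that use contentless pulses likewise encode bits in the direction of travel [7], [8]. Positive results for several tokens restrict the processes [9], [10]. In particular, [10] decides coverability for unboundedly many identical tokens passed between very simple processes.

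In the control literature, Zibaeenejad and Thistle restricted the interaction of neighbors by means of *weak invariant simulation*, first on rings [2] and then on PCN [1]. For PCN with a single input node that acts as an inexhaustible source, they obtained a necessary condition for total deadlock and a sufficient condition for partial deadlock. Their stated goal is nonblocking control of tractable subclasses. This raises a prior question: which segments admit an exact analysis of deadlock and nonblocking, however they are connected?

We answer this question for segments made of data-free buffers, which include the routes of the traffic network of [1]. The terms below are defined in Section III.

- If all cells are confluent, total deadlock and nonblocking are decidable, with no restriction on the topology or on the distinguished subprocesses (Theorem 1). When nonblocking means a return to the initial distinguished states and item counts, the good lengths form a computable Presburger set.
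- Adding any one non-confluent buffer to the confluent buffers makes both problems undecidable, already on rings, provided the initial states of cells may be chosen (Theorems 2 and 3).
- Cells of capacity one are always confluent. Capacity two already gives undecidability, with two initially empty segments of a nine-state cell (Theorem 4).

The undecidable rings have one event per link and one direction of flow. Their segments carry information through congestion: at full load, each cell must order its events to suit its neighbors. To our knowledge, undecidability was not known for item-conserving rings of this kind. The decidability result is a reduction to theorems on Petri nets [11]–[13]. It uses Keller's confluence argument [14] and the familiar description of event graphs by counting functions [15]. Our class is incomparable with that of [1], which allows labeled links and subprocesses that do not conserve items.

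Section II gives preliminaries, and Section III introduces the model and a running example. Section IV describes the behavior of a single segment. Section V proves the main results, and Section VI concludes. Intermediate results are proved in the appendix.

## II. Preliminaries

### A. Discrete event systems

A *generator* is a finite, possibly nondeterministic automaton with an initial state. Its language consists of the words that label paths from that state. Generators are combined by the synchronous product, in which a shared event occurs simultaneously in the generators that share it. An event that is not shared is *local*.

A *total deadlock* is a reachable state in which no event is enabled. Given a set of marked states, a generator is *nonblocking* if a marked state can be reached from every reachable state.

We write $\mathbb N=\{0,1,\dots\}$, and $|u|_\sigma$ for the number of occurrences of $\sigma$ in a word $u$.

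### B. Vector addition systems

A *vector addition system with states* (VASS) is a finite automaton with counters over $\mathbb N$. A transition adds a fixed integer vector to the counters and is enabled if they remain nonnegative. A VASS is a Petri net with one additional place for each control state.

We use three known facts. Let $A$ and $B$ be sets of configurations given by Presburger formulas.

- **(P1)** It is decidable whether $B$ is reachable from $A$ [11].
- **(P2)** It is decidable whether $B$ is reachable from every configuration that is reachable from $A$ [12, Theorem 3.2].
- **(P3)** One can compute a Presburger formula for the mutual reachability relation $\leftrightarrow$ [13].

## III. The network model

### A. An illustrative example: a route of ferries

Consider trains of three identical cars on a route whose spaces are small ferries. A ferry loads one or two cars of the same train, and it must be completely unloaded before it loads again. Write $a$ for the arrival of a car and $b$ for its departure. The *ferry* is the nine-state deterministic generator whose language consists of the prefixes of

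$$\{ababab,\; aabbab,\; abaabb\}^*. \tag{1}$$

A train needs at least two ferries, so $2M$ ferries hold at most $M$ trains. Suppose that a junction keeps such a route full by putting cars in as it takes cars out. Each train must then keep fitting on two ferries, with either one or two cars on the front ferry.

A train with two cars in front must advance in that shape. Its front ferry cannot take the third car until both others have left, so the next ferry must take both. The shape is therefore a bit that travels with the train and can change in only one direction. No event mentions this bit, yet we will see that the junction can write it and read it.

### B. Cells, confluence and buffers

**Definition 1.** A *cell* is a deterministic, strongly connected generator over $\{a,b\}$ with at least one transition, whose states have a *content* in $\mathbb N$ that $a$ increases by one and $b$ decreases by one. The least content is $0$, and the greatest is the *capacity*.

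Let $L$ be the language of a cell. The *counts* of $u\in L$ are $(|u|_a,|u|_b)$. A *run* is an infinite word all of whose prefixes lie in $L$. Every word of $L$ extends to a run, and every run contains both events infinitely often.

A *loop* is a nonempty word that leads from the initial state to itself. It contains $a$ and $b$ equally often, and we call this number its *size*. The *period* of the cell is the greatest common divisor of the sizes of its loops.

**Definition 2.** A cell is *confluent* if, whenever $ua\in L$ and $ub\in L$, we have $uab\in L$ and, for all $v$,

$$uabv\in L\iff ubav\in L. \tag{2}$$

**Definition 3.** A cell is a *buffer* if

- **(B1)** $b$ is enabled in every state of positive content;
- **(B2)** $ub\in L$ and $uabv\in L$ imply $ubav\in L$.

Thus a buffer never withholds an item, and releasing an item early never causes a later refusal. Neither definition depends on the initial state. Confluence can be checked in polynomial time on the minimal automaton.

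Ordinary buffers of fixed capacity are confluent. So is every cell that never enables both events, and in particular every cell of capacity one.

The ferry is a buffer, since the exchanges required by (B2) only turn $aabbab$ or $abaabb$ into $ababab$. It is not confluent, since $abaa\in L$ but $aaba\notin L$. Adding the one transition that allows $aababb$ makes it confluent.

### C. Parameterized-chain networks over a library

Cells are connected *in series* by identifying the event $b$ of each cell with the event $a$ of the next. A *library* is a set of cells, regarded without their initial states. A *template* over a library is a finite series of its cells, each with a chosen initial state. A *segment of length $M$* is a series of $M$ copies of a template.

We write $\mathsf{put}$ for the event by which an item enters a segment and $\mathsf{get}$ for the event by which one leaves. All other events of the segment are *internal*. Only finitely many internal events can occur in succession, since each moves an item toward the exit.

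**Definition 4.** A *PCN over a library* is a finite, strongly connected directed graph with distinguished and parameterized nodes. There is at least one distinguished node, and each carries an arbitrary generator. Each parameterized node has in-degree and out-degree one and carries a template over the library. An *instance* replaces each parameterized node by a segment of some length greater than two, chosen separately for each node. Events are shared only along arcs, and the instance is the synchronous product of its subprocesses.

This follows the model of [1], but we impose none of its structural or simulation assumptions. The traffic network of [1] is a PCN over cells of capacity one. The two events on each of its route links alternate, so they can be identified if the distinguished subprocesses keep track of parity.

The *load* of a segment is the sum of the contents of its cells. Its *phase* is the number of items that have entered, modulo the least common multiple $p$ of the periods of its cells. The phase is determined by the state, because the state of a cell determines its counts modulo its period, and the contents determine the differences between counts.

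A *marking* is a Presburger condition on the states of the distinguished subprocesses and on the lengths, loads and phases of the segments. The *return marking* requires the distinguished states, loads and phases to have their initial values.

**Definition 5.** The *deadlock problem* asks whether some instance of a given PCN has a total deadlock. The *nonblocking problem* asks whether every instance is nonblocking for a given marking.

## IV. The analysis of a segment

For a cell with language $L$, define the nondecreasing functions

$$f(n)=\max\{|u|_b: u\in L,\ |u|_a\le n\},\qquad g(n)=\max\{|u|_a: u\in L,\ |u|_b\le n\}.$$

### A. Confluent cells form a counter

**Proposition 1.** Consider confluent cells $C_1,\dots,C_k$ in series, listed from entrance to exit, and let $p$ be a common multiple of their periods. Put $F=f_k\circ\dots\circ f_1$ and $G=g_1\circ\dots\circ g_k$.

(a) For all $n$, $F(n+p)=F(n)+p$ and $G(n+p)=G(n)+p$.

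(b) After any execution in which $i$ items have entered and $o$ have left, $i\le G(o)$ and $o\le F(i)$. Moreover, $\mathsf{put}$ can be enabled by internal events if and only if $i<G(o)$, and $\mathsf{get}$ can be enabled by internal events if and only if $o<F(i)$.

### B. Conflicts

Fix a cell with a loop of size $p$. For a run $w$, let $g_w(n)$ be the number of $a$'s before the $(n+1)$th $b$. Then $g(n)=\max_w g_w(n)$. If the capacity is $c$, then

$$n-c<g_w(n)\le n+c. \tag{3}$$

Prefixing the loop to a run shows that $g(n+p)\ge g(n)+p$. By (3) there is an $n_0$ such that

$$g(n+p)=g(n)+p\quad\text{for all } n\ge n_0. \tag{4}$$

**Definition 6.** A run $w$ is *full at $n$* if $g_w(n)=g(n)$. A *conflict* is a finite set $S$ of integers at least $n_0$ such that, for every $k\ge0$, no run is full at all points of $S+kp$.

The ferry has the conflict $\{0,1\}$: it can hold the first and second cars of a train together, or the second and third, but not both. Lemma 2 in the appendix shows that every non-confluent buffer has a conflict.

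### C. Non-confluent buffers form a channel

A segment *performs* a word over $\{\mathsf{get},\mathsf{put}\}$ if it can execute that word with internal events interspersed. In the next proposition, a *round* $R(y,x)$ reads the bit $y$ and writes the bit $x$. A written bit is read $M$ rounds later, and the only possible error turns $0$ into $1$.

**Proposition 2.** Let $P$ be a non-confluent buffer. There are a confluent buffer $Q$, a template $T$ consisting of $Q,P,Q,P$ in series, an integer $N$, and four words $R(y,x)$ for $y,x\in\{0,1\}$, each containing $N$ gets and $N$ puts, with the following properties. Take a segment of $M$ copies of $T$ and bit sequences $(x_k)$, $(y_k)$ with $x_0=\dots=x_{M-1}=1$. Let

$$W_J=R(y_0,x_M)\,R(y_1,x_{M+1})\cdots R(y_{J-1},x_{M+J-1}).$$

(a) If the segment performs $W_J$, then $y_k\ge x_k$ for all $k<J$.

(b) If $y_k=x_k$ for all $k<J$, then the segment performs $W_J$.

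(c) In every word that the segment performs, the number of puts minus the number of gets is less than $N$.

(d) If $P$ is the ferry, $Q$ can be omitted. The template is then two ferries, started after $aabba$ (upstream) and $aa$ (downstream), with $N=3$ and

$$R(y,x)=\mathsf{get}^{1+y}\,\mathsf{put}^{1+x}\,\mathsf{get}^{2-y}\,\mathsf{put}^{2-x}.$$

For $k\ge M$, the conclusion of (a) also holds if the $2M$ ferries start in any state obtained by putting $3M$ items into an empty segment.

## V. Main results

**Theorem 1.** Consider PCN over the library of all confluent cells.

(a) The deadlock problem and the nonblocking problem are decidable.

(b) For the return marking, one can compute a Presburger formula defining the length vectors whose instances are nonblocking.

*Proof.* Fix a parameterized node, and let $F_1,G_1$ be the functions of Proposition 1 for one copy of its template. A segment of length $M$ has the iterates $F=F_1^M$ and $G=G_1^M$.

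The functions $F-F(0)$ and $G-G(0)$ are determined by their values on $\{0,\dots,p\}$, and these values lie in $\{0,\dots,p\}$. We can therefore compute $M_0$, $\Delta\ge1$ and constants $\alpha,\beta$ such that

$$F_1^{M+\Delta}=F_1^M+\alpha,\qquad G_1^{M+\Delta}=G_1^M+\beta \tag{5}$$

for $M=M_0$. Composing on the right extends (5) to all $M\ge M_0$. The lengths thus fall into finitely many classes, each a singleton or an arithmetic progression. On each class, $F-F(0)$ and $G-G(0)$ are fixed, while $F(0)$ and $G(0)$ are affine in $M$. It suffices to treat one choice of class for every parameterized node.

We build a VASS. Its control state records the states of the distinguished subprocesses and, for each segment, the numbers $i$ and $o$ of puts and gets modulo $p$. Each segment has a constant counter holding $M$ and two further counters,

$$\mathit{room}=G(o)-i,\qquad \mathit{stock}=F(i)-o.$$

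A put subtracts one from $\mathit{room}$ and adds $F(i+1)-F(i)$ to $\mathit{stock}$. A get subtracts one from $\mathit{stock}$ and adds $G(o+1)-G(o)$ to $\mathit{room}$. These amounts depend only on the control state. Events synchronize as in the PCN.

The initial configurations, one for each length vector, form a Presburger set. The marking also translates into a Presburger set, because $i-o=\mathit{stock}-(F(i)-i)$, and $F(i)-i$ is affine in $M$ for each phase.

By Proposition 1, erasing internal events maps executions of an instance to executions of the VASS. Conversely, after any execution of the instance, each step of the VASS from the corresponding configuration can be matched after some internal events. Internal events do not affect the marking. Hence all instances are nonblocking exactly when every configuration reachable from an initial one can reach a marked one. This is decidable by (P2).

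Since internal events cannot continue forever, an instance has a total deadlock exactly when the VASS can reach, from the corresponding initial configuration, a configuration with no enabled transition. Such configurations form a Presburger set, so (P1) applies. This proves (a).

Under the return marking, the only marked configuration reachable from an initial configuration $z_0$ is $z_0$ itself. The instance is therefore nonblocking if and only if

$$\forall z,z'\ \big[(z_0\leftrightarrow z\ \wedge\ z\to z')\Rightarrow z_0\leftrightarrow z'\big].$$

By (P3) this is a Presburger condition on $z_0$, and hence on the lengths. □

**Remark 1.** Part (b) is a general form of the dependence on the parity of route lengths observed in [1]. Part (a) admits no primitive recursive algorithm, even for cells of capacity one. Indeed, one distinguished subprocess can simulate a VASS with segments as counters. Make every state but the final one marked and give it a local self-loop, and let the final state be left only by a get. Deadlock and blocking then both mean that the final state is reachable with zero counters, which is Ackermann-hard to decide [17], [18].

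**Theorem 2.** Let $P$ be a non-confluent buffer, and let $T$ be the template of Proposition 2. The deadlock and nonblocking problems are undecidable for rings consisting of one distinguished subprocess $D$ and one segment with template $T$. This holds for markings that depend only on the state of $D$. In particular, it holds for the template of two ferries in Proposition 2(d).

*Proof.* A *queue machine* is a finite nondeterministic automaton over an alphabet $\Gamma\supseteq\{\#,\square\}$, with a halting state different from its initial state. Each transition removes a specified letter from the head of a queue and appends one letter. It is undecidable whether there is a $\nu\ge1$ such that the machine can halt from the queue $\#\square^{\nu-1}$. Indeed, the queue can hold a Turing machine tape of $\nu-1$ squares. The machine simulates one move per pass, guessing and then checking moves to the left, and gets stuck if the tape is too short.

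*The code.* As is usual for one-sided errors [16], we use pairwise incomparable codewords. Let $\ell=|\Gamma|+3$, and encode each letter $\sigma$ by a word $\langle\sigma\rangle\in\{0,1\}^\ell$. The word $\langle\#\rangle$ has zeros exactly at positions $1$ and $2$. Every other letter has one zero, at a position of its own among $4,\dots,\ell-1$. Thus $\langle\sigma'\rangle\ge\langle\sigma\rangle$ bitwise only if $\sigma'=\sigma$. In a concatenation of codewords, adjacent zeros occur only at the start of $\langle\#\rangle$.

*The simulation.* The subprocess $D$ works in *steps* of $\ell$ rounds. At the start of a step, it chooses by a local event the $\ell$ bits to read and the $\ell$ bits to write. It then executes the corresponding rounds. Its program is as follows.

1. Read $1^\ell$ and write $\langle\#\rangle$.
2. Any number of times, read $1^\ell$ and write $\langle\square\rangle$.
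3. Follow transitions of the machine, beginning with one that removes $\#$. For each transition, read the code of the removed letter and write the code of the appended letter. Stop in the halting state.

If the machine can halt from $\#\square^{\nu-1}$, then $D$ can halt in the instance with $M=\nu\ell$, by Proposition 2(b).

Conversely, suppose that $D$ halts in an instance of length $M$, and that items 1 and 2 took $\nu$ steps. Then

$$x_0\cdots x_{M+\nu\ell-1}=1^M\langle\#\rangle\langle\square\rangle^{\nu-1}.$$

The next step reads $\langle\#\rangle$, so $x_{\nu\ell}=x_{\nu\ell+1}=0$ by Proposition 2(a). Both indices lie in the displayed word, since $M>2$. Hence $M=\nu\ell$.

By Proposition 2(a) again, each step of item 3 reads a codeword that dominates, and therefore equals, the codeword written $\nu$ steps earlier. So $D$ has followed a halting computation from $\#\square^{\nu-1}$. It is thus undecidable whether $D$ can halt in some instance.

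*Deadlock and blocking.* Add to $D$ two paths, each consisting of $2N$ puts and ending at the initial state. The *halt path* is entered by a local event from the halting state, and its $2N$ new states have no other transitions. The *escape path* is entered by a local event from every original state, and its new states have local self-loops. Mark all states except the new states of the halt path.

While $D$ executes rounds, the number of puts minus the number of gets is at least $-N$. By Proposition 2(c), neither path can be completed in any instance. If $D$ can halt, the instance can enter the halt path and run until no event is enabled. It is then in an unmarked total deadlock. If $D$ cannot halt, every reachable state is marked and enables a local event. □

**Remark 2.** After unreachable states of $D$ are removed, the ferry ring satisfies assumptions (1), (3), (4) and (5) of [1], with $D$ in the role of the input subprocess. Assumption (6) concerns branching and is vacuous.

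- The template is strongly connected, since two ferries can always be emptied at the end of a train and reloaded. The added paths make $D$ strongly connected.
- Each link has one event, which a strongly connected subprocess can always execute again. The relation containing all state pairs is therefore a weak invariant simulation, in either direction.
- No state of $D$ enables both a put and a get, and $D$ can always enable a put by local events.

Only assumption (2) of [1] fails: the output event of the template is enabled in several states. Observed on any one link, each subprocess is weakly bisimilar to a single state with a self-loop, exactly as a cell of capacity one is. No condition on these single-link behaviors can separate the decidable rings from the undecidable ones.

Theorems 1 and 2 together give the dichotomy.

**Theorem 3.** Let $\mathcal L$ be a library of buffers that contains all confluent buffers. The following are equivalent.

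(a) Every member of $\mathcal L$ is confluent.

(b) The deadlock problem is decidable for PCN over $\mathcal L$.

(c) The nonblocking problem is decidable for PCN over $\mathcal L$.

The equivalence also holds if (b) and (c) are restricted to rings with one distinguished subprocess and one segment.

*Proof.* If (a) holds, Theorem 1 gives (b) and (c). If $P\in\mathcal L$ is not confluent, the template of Theorem 2 is a template over $\mathcal L$, so both problems are undecidable for these rings. □

The rings of Theorem 2 start loaded. For the ferry, a second segment removes the need for this.

**Theorem 4.** The deadlock and nonblocking problems are undecidable for PCN with one distinguished subprocess and two segments whose template is a single ferry, started empty as in (1).

*Proof.* Let two segments $A$ and $B$ lead from $D$ back to $D$. First, $D$ repeatedly puts one train into $A$ and one into $B$, say $H$ times. It then runs the program in the proof of Theorem 2 on $A$. After each round of items 1 and 2, it removes one train from $B$.

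In its halting state, $D$ offers only a put to $A$ and a get from $B$, both leading to an idle state. The halting state is unmarked, and all other states are marked and have local self-loops. Since internal events cannot continue forever, an instance is blocking exactly when it has a total deadlock.

Suppose that there is a total deadlock, and that items 1 and 2 took $\nu$ steps. Then $D$ has halted and $B$ is empty, so $H=\nu\ell$. The first ferry of $A$ refuses an item. A ferry that refuses an item offers one, so its successor must refuse too. Hence every ferry of $A$ refuses an item.

The last ferry has released a whole number of trains, so it holds the first two cars of a train. Its predecessor therefore holds only the third car, and this pattern repeats upstream. As $A$ holds $3H$ items, its length is $2H$. Proposition 2(d), with $M=H=\nu\ell$, shows that each step of item 3 read the codeword written $\nu$ steps earlier. So the queue machine can halt.

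Conversely, suppose that the machine can halt from $\#\square^{\nu-1}$. Let $H=\nu\ell$, and give both segments length $2H$. Loading every train in the order $aabbab$ brings $A$ to the initial state of Proposition 2(d). By Proposition 2(b), $D$ can halt. Then $B$ is empty and $A$ is filled by $H$ whole trains, so a total deadlock is reached. □

## VI. Conclusion

For libraries of data-free buffers that contain the confluent ones, deadlock and nonblocking of PCN are decidable exactly when every buffer is confluent. The criterion is checked on individual cells, and on the decidable side the rest of the network is arbitrary. On the undecidable side, neighbors weakly invariantly simulate each other and exchange no data. Tractability thus depends on how a subprocess orders the events of its two links relative to each other.

We have not classified cells that may withhold items. Theorem 1 covers the confluent ones, and the proof of Theorem 2 covers those with a conflict. Nor do we claim that every non-confluent buffer gives undecidability without the auxiliary buffer $Q$. Supervisor synthesis is not treated here.

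## Appendix

### A. Proof of Proposition 1

**Lemma 1.** Let a confluent cell have period $p$. If $u\in L$ has counts $(i,o)$, then $ua\in L$ if and only if $i<g(o)$, and $ub\in L$ if and only if $o<f(i)$. Moreover, $f(n+p)=f(n)+p$ and $g(n+p)=g(n)+p$ for all $n$.

*Proof.* We follow [14]. Suppose that $u\sigma\in L$ for a letter $\sigma$, and that $uv\in L$. Let $v'$ be $v$ with its first $\sigma$ deleted, if it has one. We claim that $u\sigma v'\in L$.

This is clear if $v$ is empty or begins with $\sigma$. Otherwise $v=\tau v_1$, where $\tau$ is the other letter. Confluence gives $u\tau\sigma\in L$. Induction on the length of $v$ gives $u\tau\sigma v_1'\in L$, and (2) gives $u\sigma\tau v_1'\in L$.

Applying the claim to the successive letters of $u$ shows that, for any $u,v\in L$, the word $u$ has an extension in $L$ whose counts are the componentwise maximum of those of $u$ and $v$. Choosing $v$ to attain $g(o)$ gives $ua^{g(o)-i}\in L$. So $i<g(o)$ implies $ua\in L$, and the converse holds by the definition of $g$.

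Now let $u$ be a loop of size $s$. Prefixing $u$ gives $g(n+s)\ge g(n)+s$. For the reverse inequality, extend $u$ as above, using a word that attains $g(n+s)$. The added suffix lies in $L$, contains at most $n$ letters $b$, and contains at least $g(n+s)-s$ letters $a$. Hence every loop size is a period of the function $g(n)-n$, and so is their greatest common divisor $p$. The statements about $f$ are symmetric. □

*Proof of Proposition 1.* Part (a) follows from Lemma 1. For (b), let $C_j$ have counts $(n_{j-1},n_j)$, so that $n_0=i$ and $n_k=o$. The inequalities $n_{j-1}\le g_j(n_j)$ give $i\le G(o)$ after every execution. In particular, a further put requires $i<G(o)$.

Conversely, execute internal events until none is enabled, and suppose that $C_1$ does not enable $a$. Then $C_1$ enables $b$, so $C_2$ does not enable $a$, and so on. By Lemma 1, $n_{j-1}=g_j(n_j)$ for all $j$, and hence $i=G(o)$. The argument for $\mathsf{get}$ is symmetric. □

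### B. From non-confluence to a conflict

**Lemma 2.** A buffer without a conflict is confluent.

*Proof.* Let $X$ be the state set. Since $\{n_0,\dots,n_0+p|X|\}$ is not a conflict, some run is full on its shift by some $kp$. Consider the states of this run just before its $(n+1)$th $b$, for $n=n_0+(k+j)p$ and $0\le j\le|X|$. Two of them coincide. Repeating the factor between them forever gives, by (4), a run $w$ that is full at every $n$ from some $n_1$ on.

For $o\ge n_1$, let $z_o$ be the suffix of $w$ that begins with its $(o+1)$th $b$. Then $z_o=b\,a^{g(o+1)-g(o)}z_{o+1}$. Write $w=uz_{n_1}$. We claim that if $v\in L$ has prefix $u$ and counts $(i,o)$, then

$$v\,a^{g(o)-i}z_o\ \text{ is a run}. \tag{6}$$

This holds for $v=u$. Assume it for $v$. If $va\in L$, then $i<g(o)$, and the same run serves for $va$. If $vb\in L$, then the content is positive after $v$ and after any further $a$'s. By (B1) and (B2), the first $b$ of $z_o$ can be moved to the left across $a^{g(o)-i}$. This gives the run $vb\,a^{g(o+1)-i}z_{o+1}$ and proves (6).

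After the prefix $u$, therefore, $a$ is enabled exactly when $i<g(o)$, and $b$ is enabled exactly when the content is positive. Both conditions depend only on the counts, and neither event disables the other. So Definition 2 holds at every word with prefix $u$. By strong connectivity, these words reach every state. □

**Lemma 3.** Let a cell of capacity $c$ have a conflict. Then there are $m\ge2$, a set $S=\{s_1<\dots<s_m\}\subseteq\mathbb N$, an integer $N>s_m+3cm$, and loops $w_0,w_1$ of size $N$ such that, for all $k\ge0$:

(a) $g(s_1)<\dots<g(s_m)$, and $g(s_r+kN)=g(s_r)+kN$ for each $r$;

(b) no run is full at all points of $S+kN$;

(c) for any bit sequence $x$, the run $w_{x_0}w_{x_1}\cdots$ is full at all points of $S+kN$ but one. The exception is $s_1+kN$ if $x_k=0$, and $s_m+kN$ if $x_k=1$.

*Proof.* Take a conflict $S$ of least cardinality $m$. At any single point some run is full, so $m\ge2$. If $g(s_r)=g(s_{r+1})$, fullness at $s_r+kp$ would imply fullness at $s_{r+1}+kp$, and $S\setminus\{s_{r+1}\}$ would be a conflict. So $g$ is strictly increasing on $S$.

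By minimality, some run is full on a shift of $S\setminus\{s_1\}$ by a multiple of $p$, and likewise for $S\setminus\{s_m\}$. Prefixing the loop of size $p$ increases such a shift by $p$. We may therefore make the two shifts equal and replace $S$ by its shift, which is still a conflict.

Cut each of the two runs after its $(s_m+1)$th $b$, and complete it to a loop. Let $w_0$ and $w_1$ be powers of these loops with a common size $N>s_m+3cm$ that is divisible by $p$. Then (a) follows from (4), and (b) holds because $S$ is a conflict. The fullness asserted in (c) holds by construction, and (b) forces the exception. □

### C. Proof of Proposition 2

By Lemma 2, $P$ has a conflict. Take the data of Lemma 3 and put $d=m-1$.

*Step 1: the buffer $Q$.* Let $t_r=s_m+3cr$ for $1\le r\le d$, and let $t_m=s_1+N$. Then $t_d<N$, and consecutive terms of $s_m,t_1,\dots,t_m$ differ by at least $3c$. By (3) and Lemma 3(a),

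$$g(s_1)<\dots<g(s_m)<t_2-c<\dots<t_m-c<g(s_1)+N. \tag{7}$$

The numbers in (7) delimit $2m-1$ intervals, each closed on the left and open on the right. Let $\gamma$ take on these intervals the successive values

$$t_1,\ \dots,\ t_m,\ s_2+N,\ \dots,\ s_m+N,$$

and extend it to $\mathbb Z$ by $\gamma(n+N)=\gamma(n)+N$. The function $\gamma$ is nondecreasing and jumps at each number in (7).

Choose $K$ such that $\gamma(n)-n+K\ge N+2c$ for all $n$. The states of $Q$ are the pairs $(i,o)\in\mathbb Z^2$ with $o-K\le i\le\gamma(o)$, taken modulo $(N,N)$. The events $a$ and $b$ increment $i$ and $o$ respectively, whenever the result is a state. The content is $i-o+K$.

Any state can be reached from any other by emptying $Q$, repeating $ab$, and then filling it. So $Q$ is a cell. It is a confluent buffer because $\gamma$ is nondecreasing.

*Step 2: units.* A *unit* is $Q$ followed by $P$. For a run $w$ of $P$, put $\psi_w=\gamma\circ g_w$. From (3) and (7), for all $k\ge0$,

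$$\psi_w(s_r+kN)\le t_r+kN,\ \text{ with equality iff $w$ is full at } s_r+kN\qquad(1\le r\le m), \tag{8}$$

$$\psi_w(s_1+kN)\ge s_m+kN, \tag{9}$$

$$\psi_w(t_r+kN)=s_r+(k+1)N\qquad(1\le r\le d). \tag{10}$$

Here (9) uses $g_w(s_1+kN)>t_m-c+(k-1)N$. For (10), note that $g_w(t_r+kN)-kN$ lies strictly between $t_r-c$ and $t_{r+1}-c$, and that $g(s_m)<t_1-c$.

For the ferry, a unit is a single ferry and $\psi_w=g_w$. Take

$$m=2,\quad N=3,\quad (s_1,s_2,t_1,t_2)=(0,1,2,3),\quad w_0=abaabb,\quad w_1=aabbab.$$

On the three words in (1), the triple $(g_w(0),g_w(1),g_w(2))$ is $(1,2,3)$, $(2,2,3)$ and $(1,3,3)$ respectively. So (8)–(10) and Lemma 3(b),(c) hold, and the remaining steps apply to the ferry as well.

*Step 3: levels.* Let $V=\{s_1,\dots,s_m,t_1,\dots,t_d\}+N\mathbb N$. Each $\psi_w$ maps $V$ into $V$. Define the *level* of a point of $V$ by

$$\lambda(s_r+kN)=2dk+r-1,\qquad \lambda(t_r+kN)=2dk+d+r-1.$$

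The function $\lambda$ is nondecreasing. Each level has one point, except that level $2dk+d$ has the two points $s_m+kN<t_1+kN$. By (8) and (10),

$$\lambda(\psi_w(v))\le\lambda(v)+d\qquad(v\in V). \tag{11}$$

For a bit sequence $x$, let $e_q(x)$ be the point of level $q$, where at level $2dk+d$ we take $s_m+kN$ if $x_k=0$ and $t_1+kN$ if $x_k=1$. Lemma 3(c) and (8)–(10) give

$$\psi_w(e_q(x))=e_{q+d}(x)\qquad\text{for } w=w_{x_0}w_{x_1}\cdots. \tag{12}$$

*Step 4: the template and the rounds.* Number the $2M$ units of the segment from the exit. Unit $i$ receives items on link $i$ and releases them on link $i-1$. Thus link $0$ carries $\mathsf{get}$ and link $2M$ carries $\mathsf{put}$.

For $w=w_{x_0}w_{x_1}\cdots$, let $U_q(x)$ be the following state of a unit. The cell $P$ has executed $w$ up to, but not including, its $(e_q(x)+1)$th $b$. The cell $Q$ is in state $(\gamma(n),n)$, where $n=g_w(e_q(x))$.

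Start unit $i$ in $U_{(i-1)d}(\mathbf 1)$, where $\mathbf 1$ is the all-ones sequence. This state depends only on the parity of $i$, so it defines a template $T$ of two units.

Let $n_i$ be $e_{id}(\mathbf 1)$ plus the number of events that have occurred on link $i$. Given an execution, prefix the word of $P$ in unit $i$ by the word that defines its initial state, and extend the result to a run $w^i$. Write $\psi_i$ for $\psi_{w^i}$. By (12), the initial counts agree on every link. Therefore, throughout the execution,

$$n_i\le\psi_i(n_{i-1}). \tag{13}$$

Identifying a single bit with a constant sequence, define

$$R(y,x)=\prod_{q=0}^{2d-1}\mathsf{get}^{\,e_{q+1}(y)-e_q(y)}\ \mathsf{put}^{\,e_{q+1}(x)-e_q(x)}.$$

This word has $N$ gets and $N$ puts, and for the ferry it is the word in (d). The word $W_J$ consists of $2dJ$ such factors. Call the moment after the first $q$ of them *checkpoint $q$*. At that moment, for the sequences $x$ and $y$ of the proposition,

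$$n_0=e_q(y),\qquad n_{2M}=e_{q+2dM}(x). \tag{14}$$

*Step 5: proof of (a).* Fix an execution that performs $W_J$. For $0\le q\le2dJ$, put $v_0^q=e_q(y)$ and $v_i^q=\psi_i(v_{i-1}^q)$. By (13), $n_i\le v_i^q$ at checkpoint $q$. By (14), the level of $v_{2M}^q$ is at least $q+2dM$. Hence (11) is an equality at every unit:

$$\lambda(v_i^q)=q+id\qquad(0\le i\le 2M). \tag{15}$$

We claim that, if $i\ge1$ and $q+d\le2dJ$,

$$v_i^q=t_1+kN\quad\Longrightarrow\quad v_{i-1}^{q+d}=t_1+kN. \tag{16}$$

Assume the left side. For $1\le r\le d$, (15) gives $v_{i-1}^{q+r-1}=s_r+kN$. We also have $v_i^{q+r-1}=t_r+kN$, by assumption for $r=1$ and by (15) for $r>1$. By (8), $w^i$ is full at $s_1+kN,\dots,s_d+kN$.

By (15), $v_{i-1}^{q+d}$ is either $s_m+kN$ or $t_1+kN$, and $v_i^{q+d}=t_m+kN$. In the first case, (8) would make $w^i$ full at $s_m+kN$ as well, contrary to Lemma 3(b). This proves (16).

Now let $k<J$ and $x_k=1$.

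- If $k\ge M$, then (14) and (15) give $v_{2M}^q=t_1+kN$ for $q=2d(k-M)+d$.
- If $k<M$, then initially $n_{2k+1}=t_1+kN$, so (15) gives $v_{2k+1}^0=t_1+kN$.

In either case, repeated use of (16) gives $v_0^{2dk+d}=t_1+kN$. This means that $y_k=1$, and proves (a).

The case $k\ge M$ uses only (13) and (14) about the execution. For $2M$ initially empty ferries that have received $3M$ items, both hold with $n_i$ equal to the actual number of events on link $i$. This proves the last assertion of (d).

*Step 6: proof of (b).* Let every copy of $P$ follow $w=w_{x_0}w_{x_1}\cdots$. We show that the segment can perform $W_J$ with unit $i$ in state $U_{q+(i-1)d}(x)$ at checkpoint $q$. This holds for $q=0$, since $x_0=\dots=x_{M-1}=1$ and $t_1<N$.

A unit can pass from $U_j(x)$ to $U_{j+1}(x)$ by first releasing $e_{j+1}(x)-e_j(x)$ items and only then accepting $e_{j+d+1}(x)-e_{j+d}(x)$ items. Indeed, by (3), $P$ needs at most $N+2c$ items for its part of $w$, and $Q$ holds at least that many. Afterwards $Q$ accepts the stated number, by (12). For the ferry the claim is direct, because its part of $w$ is one of $ba$, $baa$, $bba$, $bbaa$.

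Executing the required events on links $0,1,\dots,2M$ in this order therefore leads from checkpoint $q$ to checkpoint $q+1$. All the gets precede all the puts, as $W_J$ requires.

*Step 7: proof of (c).* At any moment, choose $j\ge0$ such that $s_1+(j-1)N<n_0\le s_1+jN$. By (13) and (11), $n_{2M}\le s_1+(j+M)N$. Hence $n_{2M}-n_0<(M+1)N$. This difference was initially $MN$, which proves (c). □
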